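# Long Tours from Long Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

*Suppose that an instance of the maximum-weight traveling-salesman problem comes with a cycle cover that is heaviest among those whose cycles all have at least $k$ vertices. Dropping the lightest edge of every cycle gives a $(1-\frac1k)$-approximation. We determine how much better a polynomial-time algorithm can do when $k$ is part of the input, assuming $\mathrm P\ne\mathrm{NP}$. In directed graphs it can do no better. In undirected graphs one matching computation achieves $1-\frac1{k+1}$, and $1-\frac1{k+1+\epsilon}$ is unattainable for every fixed $\epsilon>0$. For $k\ge4$, both bounds can be beaten in time $2^kn^{O(1)}$. However, there is an absolute constant $c$ such that achieving $1-\frac1{k+c}$ is NP-hard for every fixed $k$. Combined with Mömke's recent algorithm for weighted triangle-free 2-factors, the case $k=4$ gives a $\frac{77}{96}\approx0.802$ approximation for the unrestricted undirected problem.*

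## 1 Introduction

The *maximum-weight traveling-salesman problem* (Max TSP) asks for a heaviest tour in a complete graph with nonnegative edge weights. Approximation algorithms for it usually start from a cycle cover, and they lose most on its short cycles. Call a cycle cover a *$k$-cover* if each of its cycles has at least $k$ vertices. A maximum-weight $k$-cover weighs at least as much as any tour. The rule of Fisher, Nemhauser, and Wolsey [6], which discards the lightest edge of each cycle, therefore turns it into a $(1-\frac1k)$-approximation.

Kosaraju, Park, and Stein [11] proposed recovering some of the discarded weight with a matching, in which each new edge is charged for the cycle edges it displaces. For undirected graphs they stated a ratio of $\frac57$, and they remarked that a maximum-weight triangle-free cover would raise it to $\frac79$. These are the values of $1-\frac1{k+1/2}$ at $k=3$ and $k=4$. Their remark suggests a question that does not seem to have been asked: *if a maximum-weight $k$-cover is given for free, how good a tour can be extracted from it?*

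Later work has concentrated on small $k$. For undirected graphs, Hassin and Rubinstein [7] proved a $\frac57$ bound, and Serdyukov [17] had already obtained $\frac34$. The best published ratio is $\frac45$, due to Dudycz, Marcinkowski, Paluch, and Rybicki [3], who credit the algorithm of [11] with only $\frac{19}{27}$. For directed graphs, Kaplan, Lewenstein, Shafrir, and Sviridenko [10] obtained $\frac23$, and a preprint of Paluch [14] gives $\frac7{10}$.

Computing a maximum-weight $k$-cover is APX-hard for $k\ge3$ in directed graphs and for $k\ge5$ in undirected graphs; see [12]. For undirected graphs and $k=4$, an approximation scheme for the 2-matching version [1] was followed by an exact polynomial-time algorithm, in a preprint of Mömke [13]. For larger $k$, our question arises whenever an ordinary maximum-weight cycle cover happens to have no short cycles. We know of no earlier guarantee beyond $1-\frac1k$ for general $k$ and arbitrary weights, and of no earlier lower bound.

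We answer the question sharply when $k$ is part of the input, and up to an additive constant in the denominator when $k$ is fixed. An entry $s$ in the following table stands for the ratio $1-\frac1s$, given a maximum-weight $k$-cover.

| | Directed | Undirected |
|---|---|---|
| Achievable in time $O(n^3)$ | $k$ (by [6]) | $k+1$ (Theorem 3) |
| NP-hard when $k$ is part of the input | anything above $k$ (Theorem 1) | $k+1+\epsilon$ (Theorem 5) |
| Achievable in time $2^kn^{O(1)}$ | $k+\frac14$ (Theorem 2) | $k+\frac{20}{19}$, for $k\ge4$ (Theorem 4) |
| NP-hard for every fixed $k$ | $k+c$ (Theorem 6) | $k+c$ (Theorem 6) |

Here $\epsilon>0$ is any fixed number and $c$ is an absolute constant. Under the Exponential Time Hypothesis (ETH), the second row also holds against time $2^{o(k)}n^{O(1)}$, so the exponential dependence in the third row is necessary. The last row says that no polynomial-time method improves the worst-case loss of the rule of [6] by more than $O(1/k^2)$, unless $\mathrm P=\mathrm{NP}$. In all our hard instances the given cover is heaviest among *all* cycle covers.

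We use the following conventions. The graph has $n$ vertices, and $k\ge2$ if it is directed and $k\ge3$ otherwise. We write $\mathcal C$ for the given maximum-weight $k$-cover and $T$ for an optimal tour. We assume that $\mathcal C$ has at least two cycles, since otherwise it is an optimal tour. An edge is *internal* if its ends lie on the same cycle of $\mathcal C$, and *external* otherwise. This divides $T$ into $T_{\rm int}$ and $T_{\rm ext}$, and $T_Q$ denotes the part of $T_{\rm int}$ on the cycle $Q$.

A *path system* is a set of vertex-disjoint paths. It can be completed to a tour without losing weight, so our algorithms output path systems. A path system on the vertices of $Q$ can likewise be completed to a cycle that could replace $Q$, so it weighs at most $w(Q)$. In particular,
$$w(T)\le w(\mathcal C)\qquad\text{and}\qquad w(T_Q)\le w(Q). \tag{1}$$

Our algorithms fix a Hamiltonian path $H_Q$ on the vertices of each cycle $Q$, and we call $\pi_Q=w(Q)-w(H_Q)$ the *penalty* of $Q$. The *cheap choice* is $Q$ minus its lightest edge. The *careful choice* differs only when $|Q|=k$. In that case it is a heaviest Hamiltonian path, found in time $2^kk^{O(1)}$ by dynamic programming [8]. Heaviest Hamiltonian paths were used in this role in [11]. Under either choice,
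$$0\le\pi_Q\le\min_{e\in Q}w(e), \tag{2}$$
and under the careful choice,
$$\pi_Q\le w(Q)-w(T_Q)\qquad\text{whenever }|Q|=k. \tag{3}$$

## 2 Using Long Cycles in a Directed Graph

We first show that discarding lightest edges cannot be improved upon in polynomial time. We then improve upon it in time exponential in $k$.

### 2.1 The Lower Bound

We need a graph in which one Hamiltonian path is known and another is hard to find. The construction uses gadgets with two modes of traversal, an idea of Papadimitriou and Steiglitz [15].

**Lemma 1** Given a digraph $G_0$ on vertices $1,\dots,g$, one can construct in polynomial time a digraph $L$ on $3g+1$ vertices, with distinct vertices $p,p',z$ and a Hamiltonian path from $p$ to $z$, such that the following hold. No arc leaves $z$, and $L$ has a Hamiltonian path from $p'$ to $z$ if and only if $G_0$ has one from $1$ to $g$.

**Proof** Replace each vertex $v$ by a path $v_1v_2v_3$ with arcs in both directions. Add the arcs $v_3\to(v+1)_1$ for $v<g$, an arc $u_1\to v_3$ for each arc $u\to v$ of $G_0$, and the arcs $g_1\to z$ and $g_3\to z$. Put $p=1_1$ and $p'=1_3$. Traversing the triples in order, each in the direction $1,2,3$, gives the path from $p$.

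On a Hamiltonian path from $p'$ to $z$ every $v_2$ is an interior vertex, so each triple is traversed consecutively. The first is traversed in the direction $3,2,1$. An arc from $u_1$ to another triple enters it at $v_3$, so all triples are traversed in that direction. Such paths correspond exactly to Hamiltonian paths of $G_0$ from $1$ to $g$. ■

Call $L$ *positive* if the path from $p'$ exists. Deciding this is NP-hard, and under ETH it cannot be done in time $2^{o(g)}$ [9].

Add two vertices $s,s'$ to $L$, with arcs $z\to s$, $s\to s'$, $s'\to p$, $s'\to s$, and $s\to p'$. Give $s'\to s$ weight 2 and every other arc weight 1. Let $k=3g+3$ be the number of vertices. The Hamiltonian cycle $Q=z,s,s',p,\dots,z$ has weight $k$.

Each arc has one unit of weight if its tail is not $z$, and one further unit if its head is $s$. Hence a set of arcs with all indegrees and outdegrees at most 1 weighs at most $k$. Equality requires an arc entering $s$ and an arc leaving every vertex other than $z$.

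A path system of weight $k$ is therefore a single Hamiltonian path ending at $z$ and containing $s'\to s$. The only arc entering $s'$ comes from $s$, so this path begins $s',s,p'$. Such a path exists exactly when $L$ is positive. Otherwise every path system weighs at most $k-1$.

Now take two disjoint copies of this graph, and give all missing arcs weight 0. The copies of $Q$ form a maximum-weight cycle cover, and any tour meets each copy in a path system. Since $n=2k=O(g)$, we have proved the following.

**Theorem 1** Given a directed graph, an integer $k$, and a maximum-weight $k$-cover $\mathcal C$, it is NP-hard to distinguish $w(T)=w(\mathcal C)>0$ from $w(T)\le(1-\frac1k)w(\mathcal C)$. Thus, unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$ has a ratio above $1-\frac1k$ for all large $k$. Under ETH the same holds for time $2^{o(k)}n^{O(1)}$. ■

### 2.2 The Algorithm

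Say that an external arc $u\to v$ *displaces* the arc of $\mathcal C$ leaving $u$ and the arc of $\mathcal C$ entering $v$.

**Directed Algorithm**

**Step 1.** Make the careful choice of the paths $H_Q$. By solving an assignment problem, find a heaviest set $X$ of external arcs of which no two share a head or share a tail.

**Step 2.** Label each cycle a *source* or a *sink* so that the set $Y$ of arcs of $X$ going from sources to sinks has $w(Y)\ge w(X)/4$.

**Step 3.** For $N\subseteq Y$, obtain $P(N)$ from $\mathcal C$ by adding $N$, deleting the arcs it displaces, and replacing each cycle $Q$ not touched by $N$ with $H_Q$. Return a heaviest $P(N)$.

A random labeling meets the bound of Step 2 in expectation, and the method of conditional expectations finds one that meets it. Each $P(N)$ is a path system, because every original cycle is broken and no new arc leaves a sink.

Distinct arcs of $Y$ displace distinct arcs, so Step 3 is a network-flow problem with one node per cycle. Each arc of $Y$ has capacity 1, and its profit is its weight minus the weight it displaces. Each source is fed from a common origin, and each sink drains to a common destination, through two parallel arcs. For the cycle $Q$, one of these has capacity 1 and profit $\pi_Q\ge0$, and the other has unlimited capacity and profit 0. The best integral flow using exactly the arcs $N$ has profit $w(P(N))-w(\mathcal C)+\sum_Q\pi_Q$.

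Put $\beta=1/(4k+1)$, and send $4\beta$ units along every arc of $Y$. Let $D_Q$ be the set of arcs of $Q$ displaced by $Y$. By the integrality of network flows, the output weighs at least
$$w(\mathcal C)+4\beta\,w(Y)-\sum_Q\Big(4\beta\,w(D_Q)+\max\{0,\,1-4\beta|D_Q|\}\,\pi_Q\Big).$$
If $|Q|>k$, the coefficient of $\pi_Q$ is at most $4\beta(|Q|-|D_Q|)$. If $|Q|=k$, it equals this quantity plus $\beta$. By (1)–(3), the term for $Q$ is in both cases at most
$$4\beta\,w(Q)+\beta\big(w(Q)-w(T_Q)\big).$$
Also $4w(Y)\ge w(X)\ge w(T_{\rm ext})$. The output therefore weighs at least $(1-5\beta)w(\mathcal C)+\beta w(T)\ge(1-4\beta)w(T)$.

**Theorem 2** Given a maximum-weight $k$-cover of a directed graph, a $\big(1-\frac1{k+1/4}\big)$-approximation to the Max TSP can be found in time $2^kn^{O(1)}$. ■

## 3 Using Long Cycles in an Undirected Graph

In an undirected graph, new edges can be inserted without creating cycles. Orient $\mathcal C$, choose a matching, and let each of its edges displace the cycle edges entering its two ends. This observation is due to Kosaraju et al. [11], who contract three representatives of each cycle to make sure that the cycle is broken. We instead let the matching break a cycle anywhere. We also let it reuse the loose ends that displaced edges leave behind.

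Orient every cycle, let $v^-$ denote the predecessor of $v$, and put the cycles in a linear order. The graph $G'$ has nodes $v^{\rm in}$ and $v^{\rm out}$ for each vertex $v$, and a *check node* $\hat Q$ for each cycle $Q$. It has four kinds of edges:

- a *cycle edge* $(v^-)^{\rm out}v^{\rm in}$ of weight $w(v^-v)$, for each $v$;
- a *joining edge* $u^{\rm in}v^{\rm in}$ of weight $w(uv)$, for all $u\ne v$;
- a *forward edge* $u^{\rm out}v^{\rm in}$ of weight $w(uv)$, whenever the cycle of $u$ precedes that of $v$;
- a *check edge* $\hat Qv^{\rm out}$ of weight $\pi_Q$, for each $v\in Q$.

**Lemma 2** From any matching $M$ of $G'$ one can obtain a path system of weight at least $w(M)-\sum_Q\pi_Q$.

**Proof** The edges of $M$ other than check edges define a multigraph $P$ of maximum degree 2 on the original vertices. A cycle of $P$ uses both nodes of each of its vertices, so it uses as many out-nodes as it has edges. No edge has two out-nodes, so each of its edges has exactly one. It is therefore a directed cycle made of cycle edges and forward edges.

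The linear order rules out forward edges, so this cycle is some $Q\in\mathcal C$. All out-nodes of $Q$ are then used by cycle edges, and $\hat Q$ is unmatched. Replacing each such $Q$ by $H_Q$ gives the required path system. ■

**Generic Undirected Algorithm**

**Step 1.** Choose the paths $H_Q$ and an order of the cycles, and construct $G'$.

**Step 2.** Compute a maximum-weight matching of $G'$.

**Step 3.** Return the path system given by Lemma 2.

To analyze this algorithm we use $T$ to build a point $x$ of the matching polytope of $G'$. It depends on nonnegative numbers $\alpha_e$ for $e\in T$, $\sigma$, and $y(v)$ for each vertex $v$. We write $y(A)=\sum_{v\in A}y(v)$.

Put $\alpha_e$ on the joining copy of each $e\in T$, and $\sigma$ on the forward copy of each $e\in T_{\rm ext}$. Let $\alpha(v)$ be the sum of $\alpha_e$ over the two tour edges at $v$. Let $\ell(v)$ be the total placed so far at $v^{\rm in}$. Thus $\ell(v)$ is $\alpha(v)$ plus $\sigma$ for each tour edge joining $v$ to an earlier cycle.

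Call $\{(v^-)^{\rm out},v^{\rm in}\}$ the *pair of $v$*. Put $1-\ell(v)$ on the cycle edge inside this pair, and $y(v)$ on the check edge at its out-node. All other edges get 0.

For a vertex set $A$, say that a forward edge *enters* $A$ if its in-node lies in the pair of a vertex of $A$ and its out-node does not. Define
$$g(A)=\sum_{e\in T:\ e\cap A\ne\emptyset}\alpha_e\;+\;\sigma\cdot\#\{e\in T_{\rm ext}:\text{the forward copy of $e$ enters }A\}.$$

**Lemma 3** Suppose that the following hold for all $e\in T$, all vertices $v$, all vertex sets $A$, and all $Q\in\mathcal C$:

(a) $\alpha_e\ge2\sigma$, $\quad y(v)+2\sigma\le\ell(v)\le\frac12$, $\quad y(Q)\le1$;

(b) $y(A\cap Q)\le g(A)$;

(c) $\sum_{v\in Q}\max\{0,\,2y(v)-\alpha(v)\}\le\frac12$.

Then the generic algorithm returns weight at least
$$\sum_v(1-\ell(v))\,w(v^-v)+\sum_{e\in T}\alpha_ew(e)+\sigma\,w(T_{\rm ext})-\sum_Q(1-y(Q))\,\pi_Q. \tag{4}$$

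**Proof** Expression (4) is the weight of $x$ minus $\sum_Q\pi_Q$. By Lemma 2 it suffices to show that $x$ is a convex combination of matchings. By (a), $x$ is nonnegative and has total at most 1 at every node. By Edmonds' theorem [4], it remains to show that
$$f(S):=|S|-2x(S)\ge1$$
for every node set $S$ of odd size, where $x(S)$ is the total on edges inside $S$.

Let $A$ be the set of vertices whose pairs lie inside $S$. Call a node of $S$ *lone* if it belongs to a pair whose other node is outside $S$. Write $x(s,S)$ for the total on edges between a node $s$ and $S$. By (a), $x(s,S)\le\frac12$ when $s$ is lone, so removing a lone node does not increase $f$.

Let $S_0$ be $S$ without its lone nodes. The sum $\sum_{v\in A}\ell(v)$, minus the total on joining and forward edges inside $S_0$, is exactly $g(A)$. Hence
$$f(S)\ \ge\ f(S_0)\ =\ 2g(A)+\sum_{\hat Q\in S}\big(1-2y(A\cap Q)\big).$$

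If $S$ contains exactly one check node, this is at least 1 by (b). If it contains two or more, we use $2g(A)\ge\sum_{v\in A}\alpha(v)$ and (c) to get
$$f(S)\ge\sum_{\hat Q\in S}\Big(1-\sum_{v\in A\cap Q}\big(2y(v)-\alpha(v)\big)\Big)\ge2\cdot\tfrac12=1.$$

If $S$ contains no check node, the number of lone nodes is odd. With three or more, $f(S)=\sum_{s\in S}(1-x(s,S))\ge\frac32$. With a single lone node $s$ we have $f(S)=1+2g(A)-2x(s,S)$, so we need $x(s,S)\le g(A)$. We may assume $A\ne\emptyset$.

If $s$ is an out-node, its edges into $S$ are forward edges entering $A$, and $g(A)$ counts them. If $s=v^{\rm in}$, then $g(A)$ counts its joining edges into $S$, and its forward edges carry at most $2\sigma$. Since $v\notin A$, some tour edge meets $A$ but not $v$. That edge contributes a further $\alpha_e\ge2\sigma$ to $g(A)$. ■

### 3.1 Version 1

Version 1 makes the cheap choice and orders the cycles arbitrarily. For its analysis take $\alpha_e=\frac1{k+1}$, $\sigma=0$, and $y(v)=1/|Q|$ for $v\in Q$.

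Then $\ell(v)=\frac2{k+1}$, and (a) holds because $k\ge3$. If $A\cap Q$ has $a\ge1$ vertices, at least $a+1$ tour edges meet it, because it is not the whole vertex set. Since
$$\frac a{|Q|}\le\frac{a+1}{|Q|+1}\le\frac{a+1}{k+1},$$
condition (b) holds. The sum in (c) is $\max\{0,\,2-\frac{2|Q|}{k+1}\}\le\frac2{k+1}\le\frac12$.

As $y(Q)=1$ for every $Q$, expression (4) equals
$$\frac{k-1}{k+1}\,w(\mathcal C)+\frac1{k+1}\,w(T).$$
Together with (1) this gives the following theorem.

**Theorem 3** Given a maximum-weight $k$-cover of an undirected graph, a $\big(1-\frac1{k+1}\big)$-approximation to the Max TSP can be found in $O(n^3)$ time, with one matching computation. ■

At $k=3$ and $k=4$ this gives the ratios $\frac34$ and $\frac45$ of [17] and [3].

### 3.2 Version 2

Let $k\ge4$. Version 2 makes the careful choice, runs the generic algorithm with an arbitrary order and with its reverse, and keeps the better result. Forward edges now collect some external weight while displacing only one cycle edge, and the paths $H_Q$ collect some internal weight.

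Put $\omega=1/(14k+16)\le\frac1{72}$. For each of the two orders take $\alpha_e=14\omega$ on $T_{\rm int}$, $\alpha_e=13\omega$ on $T_{\rm ext}$, and $\sigma=2\omega$. An internal tour edge contributes $14\omega$ to $\ell$ at each end. An external one contributes $13\omega$ at its earlier end and $15\omega$ at its later end. So $\ell(v)\le30\omega$, and the average of $\ell(v)$ over the two orders is $28\omega$.

Consider a cycle $Q$ with $q$ vertices, which $T$ visits in $r$ maximal stretches, where $1\le r\le q$. It has $q-r$ internal tour edges and meets $2r$ external ones. Define $y_0(v)$ for $v\in Q$ as the sum of the following gifts from the two tour edges at $v$.

- An internal edge gives $7\omega$ to each end.
- If $r\ge2$, an external edge gives $(7+7/r)\omega\le10.5\omega$ to its end in $Q$.
- If $r=1$, an external edge gives its end in $Q$ exactly what it contributes to $\ell$ there.

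If $r\ge2$, then $y_0(Q)=14(q+1)\omega$. If $r=1$, then $y_0(Q)$ is within $2\omega$ of this value and equals it on average over the two orders.

When $q=k$ we therefore have $y_0(Q)\le1$. We put $y=y_0$ on $Q$, and the average of $1-y(Q)$ is $2\omega$. When $q>k$ we have $y_0(Q)>1$, and we put $y=y_0/y_0(Q)$ on $Q$. In both cases $y\le y_0$. We now check the hypotheses of Lemma 3.

*Condition (a).* Only $y(v)+4\omega\le\ell(v)$ needs comment. If $r\ge2$, each tour edge at $v$ contributes at least $2.5\omega$ more to $\ell(v)$ than to $y_0(v)$. If $r=1$, then $v$ has an internal tour edge, so $\ell(v)-y_0(v)\ge7\omega$.

*Condition (b).* Each tour edge $e$ gives $Q$ at most $\alpha_e$ in total, with one exception. When $r=1$, an external edge whose later end is in $Q$ gives $\alpha_e+\sigma$. There are at most two such edges, and they matter only when that end is in $A$.

If the forward copies of those that matter all enter $A$, then $g(A)$ counts the surplus. Otherwise $A$ contains a vertex outside $Q$. Since $r=1$, the vertices outside $Q$ form a subpath of $T$ with at least two vertices. Some tour edge thus meets $A$ but not $Q$, and its contribution of at least $13\omega>2\sigma$ covers the surplus.

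*Condition (c).* Internal edges contribute nothing to $2y_0(v)-\alpha(v)$. If $r=1$, each of the two external edges contributes between $13\omega$ and $17\omega$, and $34\omega<\frac12$.

If $r\ge2$, each external edge contributes $(1+14/r)\omega$, for a total of $(2r+28)\omega\le(2q+28)\omega$. For $q=k$ this bound is $\frac{2k+28}{14k+16}\le\frac12$. For $q>k$ we have $2y(v)-\alpha(v)\le(2y_0(v)-\alpha(v))/y_0(Q)$. The sum in (c) is then at most $\frac{2q+28}{14(q+1)}$, which is below $\frac12$ because $q\ge5$.

Averaging (4) over the two orders, Version 2 obtains at least
$$(1-28\omega)\,w(\mathcal C)+14\omega\,w(T_{\rm int})+15\omega\,w(T_{\rm ext})-2\omega\sum_{|Q|=k}\pi_Q.$$
By (2) and (3), $2\pi_Q\le w(Q)-w(T_Q)+w(Q)/k$ when $|Q|=k$. By (1), the right side is nonnegative for the other cycles. The weight obtained is therefore at least
$$\Big(1-29\omega-\frac\omega k\Big)w(\mathcal C)+15\omega\,w(T)\ \ge\ \Big(1-\frac{14k+1}{k(14k+16)}\Big)w(T).$$
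Finally, $\frac{k(14k+16)}{14k+1}=k+\frac{15k}{14k+1}\ge k+\frac{20}{19}$ for $k\ge4$.

**Theorem 4** Given a maximum-weight $k$-cover of an undirected graph, where $k\ge4$, a $\big(1-\frac1{k+20/19}\big)$-approximation to the Max TSP can be found in time $2^kn^{O(1)}$. ■

Mömke [13, Corollary 2] shows that a maximum-weight triangle-free 2-factor, which is a maximum-weight 4-cover, can be found in polynomial time. With his algorithm, Theorem 4 gives a polynomial-time $\frac{77}{96}$-approximation for the undirected Max TSP with no cover supplied. Nothing else in this paper depends on [13].

### 3.3 The Lower Bound

We now show that the denominator $k+1$ in Theorem 3 is best possible. The *split graph* $D^*$ of a digraph $D$ replaces each vertex $v$ by an undirected path $v^{\rm in}v^{\rm mid}v^{\rm out}$, and each arc $u\to v$ by an edge $u^{\rm out}v^{\rm in}$.

Take $L$ from Lemma 1. In $L^*$, write $p$, $p'$, and $z$ for $p^{\rm in}$, $p'^{\,\rm in}$, and $z^{\rm out}$. Then $z$ has degree 1. Hamiltonian paths of $L^*$ from $p$ or $p'$ to $z$ correspond to those of $L$, since they use both edges at every middle vertex.

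Fix $N\ge2$ so that $\delta=1/(N-1)<\epsilon$. Attach to $L^*$ a ladder on new vertices $a_1,b_1,\dots,a_N,b_N$. Its *heavy* edges have weight $1+\delta$. They are the $N$ rungs $a_ib_i$ and the $N-1$ edges $a_ib_{i+1}$. The edges $b_ia_{i+1}$, the edges $za_1$, $b_Np$, $a_Np'$, and all edges of $L^*$ have weight 1. Let $k$ be the total number of vertices. Note that $N\delta=1+\delta$ and $(2N-1)\delta=2+\delta$.

The Hamiltonian cycle
$$Q=z,a_1,b_1,a_2,b_2,\dots,a_N,b_N,p,\dots,z$$
has weight $k+1+\delta$. If $L$ is positive, the Hamiltonian path $b_1,a_1,b_2,a_2,\dots,b_N,a_N,p',\dots,z$ uses every heavy edge and also has weight $k+1+\delta$.

**Lemma 4** Every subgraph of maximum degree 2 weighs at most $k+1+\delta$. If $L$ is not positive, every path system weighs at most $k+\delta$.

**Proof** Any $k-1$ edges weigh at most $k+1+\delta$, and any $k-2$ edges weigh at most $k+\delta$. It therefore suffices to show that a 2-factor has at most $N$ heavy edges, and that the same holds for a Hamiltonian path when $L$ is not positive.

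For a subgraph $P$ and $1\le i<N$, let $h_i$ and $l_i$ indicate whether $P$ contains $a_ib_{i+1}$ and $b_ia_{i+1}$, respectively. Let $l_0$, $h_N$, and $l_N$ indicate whether it contains $za_1$, $a_Np'$, and $b_Np$, and put $h_0=0$. With $d_i=h_i-l_i$ we have
$$d_i-d_{i-1}=\deg_P(a_i)-\deg_P(b_i)\qquad(1\le i\le N). \tag{5}$$
A 2-factor must contain $za_1$. By (5) it has $d_i=-1$ for all $i$, so its only heavy edges are rungs.

Now let $P$ be a Hamiltonian path, and suppose that $d_j=1$ for some $j$. By (5), at least $1+l_0$ of the vertices $b_1,\dots,b_j$ are ends of $P$. If $l_0=0$, then $z$ is an end. In either case both ends are accounted for, so (5) gives $d_N=1$. Thus $P$ contains $a_Np'$ but not $b_Np$. The part of $P$ inside $L^*$ is then acyclic, with degree 1 at $p'$ and $z$ and degree 2 elsewhere. This means that $L$ is positive.

So if $L$ is not positive, then $h_i\le l_i$ for all $i$. Divide $1,\dots,N$ into intervals by cutting after each $i$ with $h_i=0$. Within an interval, $P$ contains both sides of the ladder, and hence at most one rung. An interval of $m$ indices thus accounts for at most $(m-1)+1$ heavy edges, and the total is at most $N$. ■

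As before, take two disjoint copies and give all missing edges weight 0. By Lemma 4 the copies of $Q$ form a maximum-weight cycle cover. The optimal tour has the same weight if $L$ is positive, and at most $1-\frac1{k+1+\delta}$ times that weight otherwise. Since $\delta<\epsilon$ and $n=2k=O(g)$, we obtain the following.

**Theorem 5** Fix $\epsilon>0$. Given an undirected graph, an integer $k$, and a maximum-weight $k$-cover, it is NP-hard to find a $\big(1-\frac1{k+1+\epsilon}\big)$-approximation to the Max TSP. Under ETH this cannot be done in time $2^{o(k)}n^{O(1)}$. ■

## 4 A Lower Bound for Fixed Cycle Length

The reductions above hide a hard problem inside one cycle of length $k$, which is impossible when $k$ is fixed. We now use one long cycle and $t$ short ones. The short cycles can all be absorbed if a formula is satisfiable. If it is far from satisfiable, absorbing any number of them breaks the rest of the graph into at least as many additional pieces.

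We use two known facts. First, for some constant $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable 3CNF formulas, with five occurrences of each variable, from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses [5]. Call the latter formulas *bad*. Second, for some constant $\eta\in(0,1]$, one can construct in polynomial time a bounded-degree graph on $\{1,\dots,m\}$ in which at least $\eta\min\{s,m-s\}$ edges leave every set of $s$ vertices; see [2]. Enforcing consistency with such graphs goes back to Papadimitriou and Yannakakis [16].

Given a formula with clauses $C_1,\dots,C_m$, introduce new variables $y_1,\dots,y_m$. Let $\Phi$ consist of the clauses $\neg y_i\vee C_i$, together with $\neg y_i\vee y_j$ for every ordered pair of adjacent $i,j$. Each variable occurs at most $\Delta$ times in $\Phi$, for an absolute constant $\Delta$. Setting every $y_i$ false satisfies $\Phi$. If the original formula is satisfiable, $\Phi$ can also be satisfied with every $y_i$ true.

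**Lemma 5** If the original formula is bad, an assignment that makes $s$ of the $y_i$ true violates at least $\gamma s$ clauses of $\Phi$, where $\gamma=\epsilon_0\eta/2$.

**Proof** If $m-s\ge\epsilon_0m/2$, at least $\eta\min\{s,m-s\}\ge\gamma s$ clauses of the second kind are violated. Otherwise at least $\epsilon_0m-(m-s)\ge\gamma s$ clauses of the first kind are violated. ■

Put $B=\lceil2(1+\Delta/\gamma)\rceil$ and $t=\lfloor m/B\rfloor$. By taking disjoint copies of the original formula, we may assume $t\ge k$. Divide $y_1,\dots,y_{tB}$ into $t$ groups of size $B$, and give each of these variables one *extra* positive occurrence that belongs to no clause.

We build a digraph $D$ from one *row* per variable, one vertex per clause, and one *module* per group. Arrange the rows and modules cyclically, with a *hub* vertex between consecutive ones. Below, $h$ and $h'$ denote the hubs before and after the row or module being described. The rows and clause vertices follow the textbook reduction to Hamiltonicity [18].

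*Rows.* A row is a path with arcs in both directions. Between its two end vertices it has a *spacer*, then two vertices for the first occurrence of its variable, then another spacer, and so on, finishing with a spacer. The two vertices of an occurrence are its *exit* and its *entry*. The exit is on the left for a positive occurrence and on the right for a negative one. There are arcs from $h$ to both ends of the row, and from both ends to $h'$. Traversing the row from left to right represents "true."

*Clauses.* For each occurrence in a clause, the clause's vertex has an arc from the exit and an arc to the entry.

*Modules.* A module has a directed cycle $x_1,\dots,x_j$, called its *ring*, where $j\ge2$ is chosen later. It also has vertices $a_i,b_i$ for $1\le i\le B$, the directed path
$$h,\ b_1,a_1,\ b_2,a_2,\ \dots,\ b_B,a_B,\ h',$$
and the arcs $h\to x_1$, $x_j\to h'$, and $a_i\to b_i$ for all $i$. Finally, the extra occurrence of the group's $i$th variable has an arc from its exit to $a_i$ and an arc from $b_i$ to its entry.

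A satisfying assignment of $\Phi$ tells us how to traverse the rows, visiting each clause vertex by a detour at one true occurrence. With every $y_i$ false, cross each module by the displayed path. This gives a cycle cover $\mathcal C$ of $D$ consisting of the $t$ rings and one long cycle.

If the original formula is satisfiable, make every $y_i$ true and cross each module by $h,x_1,\dots,x_j,h'$. Visit each $a_i,b_i$ by a detour at the corresponding extra occurrence. This gives a Hamiltonian cycle. Both constructions carry over to the split graph $D^*$.

**Lemma 6** If the original formula is bad, every partition of the vertices of $D^*$ into paths has at least $t$ paths. The same therefore holds for $D$.

**Proof** Let $P$ be such a partition, with $\lambda$ paths. Call the vertices $v^{\rm in}$ and $v^{\rm out}$ *terminals*. Charge a terminal $u$ with $2-\deg_P(u)$ *faults*, and with one more if $P$ omits the edge from $u$ to its middle vertex. There are exactly $2\lambda$ faults in all.

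We refer to the edges of $D^*$ that come from $D$ as arcs. A terminal with no fault has its middle edge and exactly one arc in $P$. At every terminal, the number of faults plus the number of arcs of $P$ is odd.

*The rows.* In a row with no faults, each vertex has one entering and one leaving arc in $P$. Two opposite arcs within the row cannot both be used, since $P$ is acyclic. So each spacer is crossed either leftward or rightward.

Consecutive spacers cannot both point toward the occurrence between them, because its entry would have no possible leaving arc. They cannot both point away from it, because its exit would have no possible entering arc. Hence all spacers of the row agree, and they define a truth value. At a false occurrence, the arc leaving the exit goes to a spacer. Assign "true" to each variable whose row has a fault. We then have the following property.

$(*)$ If $P$ leaves a row through the exit of an occurrence, then the row has a fault or the occurrence is true.

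*The modules.* For a module, let $K$ consist of $h^{\rm out}$, $h'^{\,\rm in}$, all $a_i^{\rm out}$, all $b_i^{\rm in}$, and all terminals of the ring. These sets are disjoint for different modules. Each has even size, and every arc with one end in $K$ has both ends in $K$. By the parity observation above, $K$ has an even number of faults.

Call the module *clean* if this number is zero. Let $t_0$ be the number of clean modules, and let $F$ be the number of faults outside all the sets $K$. Then
$$2\lambda\ge2(t-t_0)+F. \tag{6}$$

In a clean module $P$ contains the whole path $x_1,\dots,x_j$, and so it omits $x_j\to x_1$. It must then use $h\to x_1$. This forces $a_1\to b_1$, and inductively every $a_i\to b_i$. If neither $a_i^{\rm in}$ nor $b_i^{\rm out}$ has a fault, then $b_i\to a_i$ would close a cycle, so $a_i$ is entered from the row of its variable. By $(*)$ and our convention for faulty rows, that variable is true. If $s$ of the $y_i$ are true, it follows that
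$$Bt_0\le F+s.$$

*The count.* By $(*)$, a violated clause either has a fault at its own vertex or contains a variable whose row has a fault. Thus at most $\Delta F$ clauses are violated, and Lemma 5 gives $s\le\Delta F/\gamma$. Hence $Bt_0\le(1+\Delta/\gamma)F\le BF/2$, that is, $F\ge2t_0$. By (6), $\lambda\ge t$. ■

For directed graphs use $D$ with $j=k$, and for undirected graphs use $D^*$ with $j=\lceil k/3\rceil+1$. Give the edges of this graph weight 1 and all other edges weight 0. Then $\mathcal C$ is a $k$-cover of weight $n$, which is the maximum possible. The optimal tour weighs $n$ if the formula is satisfiable, and at most $n-t$ if it is bad.

Outside the rings there are $O(m)=O(t)$ vertices, with constants independent of $k$. So $n<(k+c)t$ for an absolute constant $c$, and $n-t<(1-\frac1{k+c})n$.

**Theorem 6** There is an absolute constant $c$ such that, for every fixed $k$, it is NP-hard to find a $\big(1-\frac1{k+c}\big)$-approximation to the Max TSP, given a maximum-weight $k$-cover. This holds for both directed and undirected graphs, even when all weights are 0 or 1. ■

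## 5 Concluding Remarks

For fixed $k$, write the supremum of the ratios achievable in polynomial time as $1-\frac1{k+c_k}$. If $\mathrm P\ne\mathrm{NP}$, our results give $\frac14\le c_k\le c$ for directed graphs, and $\frac{20}{19}\le c_k\le c$ for undirected graphs with $k\ge4$. We have not determined $c_k$. The constant $c$ comes from the PCP theorem and is large, and we did not optimize the two lower bounds. It would be interesting to know whether $c_k$ converges, and whether the gap between directed and undirected graphs survives when $k$ is fixed.
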